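# Minimum Energy Pulses over All Quantum States of Light in the Presence of Transverse Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far nonclassical light can lower the energy needed to steer a two-level atom from its ground state to a given Bloch vector $\mathbf M$, under pure dephasing at rate $R$. The atom decays at rate $\Gamma$ into the single traveling channel that carries the pulse. The quantum state and duration of the pulse are arbitrary, and no feedback is used. For targets with excited population bounded away from zero, we prove that the least mean photon number is asymptotic to $R(1-M_z)^2/[2\Gamma(1-|\mathbf M|^2)]$ whenever this number is large, uniformly in $R/\Gamma$. This is the classical minimum for Bloch equations without longitudinal relaxation. Thus, to leading order, quantum light cancels the entire cost of spontaneous emission and none of the cost of dephasing.

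---

Optimal Control Theory gives exact limits on the energy of pulses acting on relaxing spins. For transverse relaxation at rate $R$, Stefanatos [1] found that $\pi/2$ and $\pi$ pulses which preserve a fraction $r$ of the magnetization require the energies $R/(1-r^2)$ and $R(1+r)/(1-r)$. Bounded amplitudes [2] and more general relaxation [3] were studied next, always with a classical field.

A quantized field changes the problem. Coherent pulses of $N$ photons make errors of order $1/N$ [4,5], while without dephasing a single shaped photon inverts an atom with arbitrarily small error [6]. Particular traveling wave packets are compared in [7,8], states of one cavity mode are optimized in [9,10], and a speed limit valid for nonclassical fields is given in [11]. To our knowledge, the optimum over all states of a traveling pulse has not been determined in the presence of dephasing. In this report we find it asymptotically. It is given by the formulas of [1], even when longitudinal relaxation dominates.

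The resonant Bloch equations with pure dephasing rate $R>0$ and spontaneous emission rate $\Gamma$ are

$$\dot M_z=-\boldsymbol\omega\cdot\mathbf M_\perp+\Gamma(1-M_z),\qquad \dot{\mathbf M}_\perp=-(R+\Gamma/2)\mathbf M_\perp+\boldsymbol\omega M_z, \tag{1}$$

where $\boldsymbol\omega$ is the transverse field turned by a right angle. The initial state is $(0,0,1)$ and the energy is $\int|\boldsymbol\omega|^2dt/2$. For $\Gamma=0$, the pulse $\omega=a\,\mathrm{sech}\,at$ applied from $t=-\infty$ gives the known solution [12]

$$M_y=\frac{a\,\mathrm{sech}\,at}{a+R},\qquad M_z=\frac{R-a\tanh at}{a+R}. \tag{2}$$

These half circles sweep the half disc. The energy spent up to time $t$ is $a(1+\tanh at)/2$, which equals

$$E_0(\mathbf M)=R\,\frac{(1-M_z)^2}{1-|\mathbf M|^2}. \tag{3}$$

This is the classical minimum for $\Gamma=0$, see (24) below. For $\mathbf M=(0,r,0)$ and $(0,0,-r)$ it gives the two energies of [1].

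We now quantize the pulse. The atom has states $|g\rangle,|e\rangle$, and we write $\sigma_+=|e\rangle\langle g|=\sigma_-^\dagger$, $n=\sigma_+\sigma_-$ and $\sigma_z=1-2n$. Time $s$ is counted *backward* from the end of the pulse. The field satisfies $[b(s),b^\dagger(s')]=\delta(s-s')$, and $dA=b\,ds$. The propagator $V(s)$ from time $s$ to time $0$ obeys the standard equation [13,14]

$$dV=V\left[\sqrt\Gamma\,(\sigma_+dA-\sigma_-dA^\dagger)-\tfrac12\Gamma n\,ds\right],\qquad V(0)=1, \tag{4}$$

with $dA\,dA^\dagger=ds$ and all other products zero. Dephasing is represented exactly by inserting flips $\sigma_z$ at Poisson times of rate $R/2$ and averaging over them. The average is denoted by $\mathbb E$.

A *pulse* is any state, pure or mixed, of the field on a finite interval $[0,S]$. The atom is in $|g\rangle$ at $s=S$. The energy of the pulse is $2\Gamma N$, where $N$ is its mean photon number. A coherent state of amplitude $\alpha$ gives (1) with $\omega=2\sqrt\Gamma\alpha$, so this agrees with the classical definition. We ask the following: what is the infimum $E_Q(\mathbf M)$ of the energies of all pulses that leave the atom with Bloch vector $\mathbf M$?

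**Theorem.** *For every $z_0<1$ and $\delta>0$ there is a constant $B=B(z_0,\delta)$ such that, for all $R,\Gamma>0$ and all targets with $|\mathbf M|<1$ and $M_z\le z_0$,*

$$|E_Q(\mathbf M)-E_0(\mathbf M)|\le\delta\,E_0(\mathbf M)+B\,\Gamma. \tag{5}$$

The last term is a bounded number of photons. It cannot be dropped, since $N\ge(1-M_z)/2$ by conservation of excitations, while $E_0\to0$ as $R\to0$.

From now on $\Gamma=1$. We first reduce the theorem to a statement about one component of $\mathbf M$. The targets with $E_0\le2\nu$, together with the north pole, form the ellipsoid

$$|\mathbf M|^2+\frac{R}{2\nu}(1-M_z)^2\le1.$$

Let $\mathbf v$ be a unit vector with polar angle $\theta>0$. Completing the square shows that the maximum $r$ of $\mathbf M\cdot\mathbf v$ on this ellipsoid is the root in $(\cos\theta,1)$ of

$$2\nu=R\,\frac{(r-\cos\theta)^2}{1-r^2}. \tag{6}$$

Put $\theta_0=\arctan(1-z_0)$. Consider any sequence of parameters with $\nu\to\infty$, $R/\nu$ bounded and $\theta\ge\theta_0$. By (6), $r-\cos\theta$ stays bounded away from zero. We prove two claims along such a sequence.

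**(A)** *Every pulse with $\mathbf M\cdot\mathbf v=r$ has $N\ge(1-o(1))\nu$.*

**(B)** *For each $\delta>0$, eventually there is a pulse with $N\le(1+\delta)\nu$ and $\mathbf M\cdot\mathbf v>r$.*

To deduce (5), fix a target $\mathbf M$. If $2\nu\ge E_0(\mathbf M)$, then $R/2\nu\le(1-z_0)^{-2}$. Note also that for $\theta<\theta_0$ we have $\mathbf M\cdot\mathbf v\le\sin\theta+z_0\cos\theta<\cos\theta$, so the north pole has a larger projection than $\mathbf M$.

For the lower bound, take $2\nu=E_0(\mathbf M)$ and let $\mathbf v$ be the outer normal of the ellipsoid at $\mathbf M$. Then $\theta\ge\theta_0$, and (A) gives $E_Q\ge(1-\delta)E_0$ once $\nu$ exceeds some $\nu_0(z_0,\delta)$.

For the upper bound, take $2\nu=\max\{E_0(\mathbf M),2\nu_0\}$. The vectors reachable with $N\le(1+\delta)\nu$ form a convex set, since pulses can be mixed. In every direction this set contains a point with larger projection than $\mathbf M$: use (B) if $\theta\ge\theta_0$ and the vacuum otherwise. By the separation theorem it contains $\mathbf M$. This proves (5).

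In proving (A) and (B) we may pass to a subsequence on which $\theta$ and $r$ converge. Then either $\lim r<1$ and $R/\nu$ has a positive limit, or $r\to1$ and $R/\nu\to0$. After a phase shift of the field, $\mathbf v$ is the Bloch vector of $|\theta\rangle=\cos\frac\theta2|g\rangle+\sin\frac\theta2|e\rangle$.

The main tool for (A) is the final measurement propagated backward,

$$\Pi(s)=\mathbb E\,V(s)^\dagger|\theta\rangle\langle\theta|V(s)=P_e\,n+P_g(1-n)+C\sigma_++C^\dagger\sigma_- .$$

It plays the role of the adjoint variable in the Maximum Principle, but its components $P_e,P_g,C$ are operators on the field in $[0,s]$. We have $0\le\Pi\le1$, and from (4)

$$d\Pi=\mathcal L\Pi\,ds+[\Pi,\sigma_+]dA+[\sigma_-,\Pi]dA^\dagger,$$

$$\mathcal LY=\sigma_+Y\sigma_--\tfrac12\{n,Y\}+\tfrac R2(\sigma_zY\sigma_z-Y).$$

With $Z=P_e-P_g$ and $W=P_e+P_g-1$ this reads

$$\begin{aligned}dP_g&=C^\dagger dA+C\,dA^\dagger, & dW&=-Z\,ds,\\ dZ&=-Z\,ds-2(C^\dagger dA+C\,dA^\dagger), & dC&=-(R+\tfrac12)C\,ds+Z\,dA .\end{aligned} \tag{7}$$

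Initially $P_g=\cos^2\frac\theta2$, $Z=-\cos\theta$, $C=\frac12\sin\theta$ and $W=0$. All processes used below are bounded and adapted, with bounded coefficients, so the quantum Itô product rule applies to them [14,15].

Let $\Psi_s$ be the joint state at time $s$. We purify the pulse with an idle system if necessary, and pad it with vacuum so that $S$ is as large as needed. Write

$$\langle Y\rangle=\mathbb E\langle\Psi_s|Y(s)|\Psi_s\rangle,\qquad \|Y\|_2=\langle Y^\dagger Y\rangle^{1/2}.$$

If $Y(s)$ acts only on the field in $[0,s]$, which has not yet met the atom, then $\langle Y\rangle$ is its expectation in the input state. The fidelity $F=\langle\Pi\rangle$ does not depend on $s$, and we put $\varepsilon=1-F$. The photon flux $\phi(s)=\|b(s)\Psi_S\|^2$ integrates to $N$.

Suppose that $Y=Y^\dagger$ is adapted and $dY=Y_0ds+Y_1dA+Y_1^\dagger dA^\dagger$. Set $H=Y_1^\dagger-[\sigma_-,Y]$. Then

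$$\left|\frac{d\langle Y\rangle}{ds}-\langle Y_0-\mathcal LY\rangle\right|\le2\sqrt\phi\,\|H\|_2 . \tag{8}$$

Indeed, let $V(s,S)$ be the propagator from $S$ to $s$. The difference on the left equals

$$2\,\mathrm{Re}\,\mathbb E\langle H\Psi_s|V(s,S)\,b(s)\Psi_S\rangle .$$

To see this, take matrix elements between two coherent input states. Since $Y(s)$ and $V(s,S)$ act on disjoint time intervals, the matrix element of $\mathbb E\,V(s,S)^\dagger Y V(s,S)$ is the trace of a product of two $2\times2$ matrices. These obey ordinary differential equations, and the identity is the product rule for them. Its integrated form is continuous in the norm $\|(\hat N+1)^{1/2}\Psi_S\|$, where $\hat N$ is the number operator. It therefore extends to all pulses of finite energy, and the Cauchy–Schwarz inequality gives (8).

Apply (8) to $Y=\Pi^2$, as in Lindblad's dissipation function [16]. The Itô rule gives $H=0$ and $Y_0-\mathcal LY=-2RX^2$, where

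$$X=C\sigma_++C^\dagger\sigma_-,\qquad X^2=C^\dagger C+nK,\qquad K=[C,C^\dagger].$$

Now $\langle\Pi^2\rangle$ equals $F$ at $s=0$ and is at least $F^2$ at $s=S$. With $\ell=\langle X^2\rangle$, we obtain

$$L:=\int_0^S\ell\,ds\le\frac{F(1-F)}{2R}. \tag{9}$$

Applying (8) to $Y=P_g$ gives

$$\langle P_g(s)\rangle-\cos^2\tfrac\theta2\le2\sqrt N\left(\int_0^s\langle C^\dagger C\rangle\,ds'\right)^{1/2}. \tag{10}$$

If $K$ were zero, (9) and (10) at $s=S$ would give $N\ge\nu$ at once. But $\langle nK\rangle$ has no definite sign, so a quantum field might hide part of the motion from dephasing. The rest of the proof of (A) shows that this gains nothing to leading order.

We need bounds on commutators. Consider processes $\zeta=\zeta^\dagger$ and $c$ satisfying

$$d\zeta=[f-(1+\rho)\zeta]ds-2(c^\dagger dA+c\,dA^\dagger),\qquad dc=[f'-(R+\tfrac12)c]ds+\zeta\,dA .$$

In the differential of $\Sigma=\zeta^2+2\{c,c^\dagger\}$ the terms in $dA$ and $dA^\dagger$ cancel, leaving

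$$\frac{d\Sigma}{ds}=-2\rho\zeta^2-4R\{c,c^\dagger\}-2[c,c^\dagger]+\{\zeta,f\}+2\{c^\dagger,f'\}+2\{c,f'^\dagger\}. \tag{11}$$

Suppose that $\zeta(0)=c(0)=0$ and $\|f\|,\|f'\|\le\beta$, and put $\mu=\min\{\rho,R\}$. Since $-2[c,c^\dagger]\le\Sigma$, the right side of (11) is at most $(1-2\mu)\Sigma+O(\beta)\|\Sigma\|^{1/2}$. Integration gives

$$\|\zeta(s)\|,\ \|c(s)\|=O(\beta)\int_0^se^{(1-2\mu)s'}ds' .$$

Let $J=[Z,C]/2$. By (7) and the Itô rule, two pairs are of this form:

- $(K,J)$, with $\rho=2R$, $f=Z^2$ and $f'=\{Z,C\}/2$;
- $(i[W,Z],\,i[W,C])$, with $\rho=0$, $f=0$ and $f'=-2iJ$.

Hence, with absolute constants,

$$\|K\|,\ \|J\|=O(\min\{s,1/R\})\qquad\text{if } s\le1\text{ or }R\ge1, \tag{12}$$

$$\|[W,Z]\|,\ \|[W,C]\|=O(s\min\{s,1/R\})\qquad\text{if } s\le1. \tag{13}$$

**Proof of (A) when $\lim r<1$.** Here $F=(1+r)/2$ and $R\asymp\nu$, and we may assume $N\le\nu$. For $Y=nK$ we have

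$$Y_0-\mathcal LY=n(Z^2-2RK),\qquad H=-2nJ-\sigma_-K=O(1/R).$$

Integrating (8) over $[0,\sqrt R]$ shows that $\int\langle n(Z^2-2RK)\rangle ds=O(R^{-1/4})$ on this interval. Together with (9), this yields

$$\int_0^{\sqrt R}\left(2R\langle C^\dagger C\rangle+\langle nZ^2\rangle\right)ds\le F(1-F)+o(1). \tag{14}$$

At some time in the interval the integrand is $O(R^{-1/2})$. At that time

$$F=\langle P_g\rangle+\langle nZ\rangle+2\,\mathrm{Re}\langle C\sigma_+\rangle=\langle P_g\rangle+o(1).$$

Then (10) and (14) give $r-\cos\theta\le[2N(1-r^2)/R]^{1/2}+o(1)$. By (6), this is (A).

**Proof of (A) when $r\to1$.** Again assume $N\le\nu$. From (6) and (9),

$$\varepsilon\le\frac R{2\nu},\qquad L\le\frac{\sin^4(\theta/2)+o(1)}{4\nu}. \tag{15}$$

We examine only a short final part of the pulse. Put

$$\tau_0=\max\{(R/\nu)^{2/3},\ \nu^{-2/5}\},\qquad h=\min\{\tau_0,1/R\}.$$

Then $\tau_0\to0$. Considering the two values of the maximum separately, we find

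$$h\tau_0^2=o(1/\nu). \tag{16}$$

We first choose a time at which the atomic population predicts success. Let

$$q(s)=\langle n(1-P_e)+(1-n)(1-P_g)\rangle=\tfrac12[\varepsilon+\varepsilon'(s)],$$

where $\varepsilon'(s)=\langle\sigma_z(1-\Pi)\sigma_z\rangle$ is the failure probability when one extra flip is inserted at time $s$. Let $k$ be the number of flips in $[0,\tau_0]$, with mean $\lambda=R\tau_0/2$. Let $\omega_{\rm f}\in[0,1]$ be the failure probability given all the flips. By the Mecke formula for a Poisson process, for every integer $k_0\ge0$,

$$\frac R2\int_0^{\tau_0}\varepsilon'\,ds=\mathbb E[k\,\omega_{\rm f}]\le k_0\varepsilon+\lambda\Pr(k\ge k_0).$$

Take $k_0=\lceil2\lambda+\ln\nu\rceil$, so that $\Pr(k\ge k_0)\le e^{2\lambda-k_0}\le1/\nu$. By (15), the average of $\varepsilon'$ over $[0,\tau_0]$ is at most

$$\frac R\nu+\frac{1+\ln\nu}{\nu\tau_0}+\frac1\nu=o(\tau_0).$$

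Since also $\varepsilon=o(\tau_0)$, we can fix $\tau\in[\tau_0/2,\tau_0]$ with

$$q(\tau)=o(\tau). \tag{17}$$

Next we show that $Z$ is mostly near $\pm1$. The pair $(Z,C)$ satisfies (11) with $\rho=f=f'=0$ and $\Sigma(0)=1$. By (12), $\langle\{C,C^\dagger\}\rangle=2\ell+O(h)$ on $[0,\tau]$. Hence

$$1-\langle\Sigma\rangle\le8RL+O((R+1)h\tau)=O(\tau).$$

It follows that $\langle1-Z^2\rangle\le4\ell+O(\tau)$. Since $L=O(1/\nu)=O(\tau^2)$,

$$\int_0^\tau\langle1-Z^2\rangle\,ds=O(\tau^2). \tag{18}$$

We now replace $P_g$ in (10) by a better test operator. Fix an integer $m\ge1$, on which the implied constants may depend, and define

$$p(z)=\frac{1+z}2-\frac{1+z^{2m+1}}{2(2m+1)},$$

$$u(s)=1-\frac1\tau\int_0^s(1-Z)\,ds'=1-\frac{s+W}\tau,\qquad Y=\tfrac12\{u,p(Z)\}.$$

On $[-1,1]$ we have $0\le p(z)\le(1+z)/2\le p(z)+1/(2m+1)$. Also $\|u\|\le1$ for $s\le\tau$. The polynomial is flat at $z=\pm1$, where the commutator $K$ matters. The factor $u$ accounts for pulses that flip the atom more than once.

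Put $\gamma=2p'(Z)=1-Z^{2m}$. Equations (7), (12) and (13) give, in operator norm,

$$Y_0=-\frac{(1-Z)p(Z)}\tau+O(1),\qquad \mathcal LY=0,\qquad H=-u\gamma C+O(h).$$

Since $0\le(1-Z)p(Z)\le(1-Z^2)/2$, (18) shows that $\int_0^\tau|\langle Y_0\rangle|ds=O(\tau)$.

To bound $H$, note that $\gamma$ commutes with $C$ and $X$ up to $O(h)$, and that $0\le\gamma\le1$ and $\gamma^2\le m(1-Z^2)$. Thus

$$\|C\gamma\|_2^2=\|X\gamma\|_2^2-\langle\gamma\,nK\gamma\rangle\le\big(\sqrt\ell+O(h)\big)^2+O(h)\langle1-Z^2\rangle .$$

We have $\|H\|_2\le\|C\gamma\|_2+O(h)$. Using (18), $h\le2\tau$ and (16), we obtain

$$\left(\int_0^\tau\|H\|_2^2\,ds\right)^{1/2}\le\sqrt L+O\big(\sqrt{h\tau^2}\big)=\sqrt L+o(\nu^{-1/2}).$$

Inequality (8) therefore gives

$$\langle Y(0)\rangle-\langle Y(\tau)\rangle\le2\sqrt{NL}+o(1). \tag{19}$$

It remains to evaluate the two ends. At the first,

$$Y(0)=p(-\cos\theta)\ge\sin^2\tfrac\theta2-\frac1{2m+1}.$$

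At $s=\tau$ we use the identity

$$\tfrac12(1+Z)-n=(1-n)(1-P_g)-n(1-P_e)+\tfrac12\sigma_zW .$$

The right side has $\|\cdot\|_2\le\sqrt{q}+\tau/2=o(1)$. Hence $\langle Y(\tau)\rangle\le\langle nu\rangle+1/(2m+1)+o(1)$. Moreover,

$$\tau u(\tau)=-W=1-P_e-P_g\le1-P_e ,$$

so $\langle nu\rangle\le q(\tau)/\tau=o(1)$ by (17). Inserting these estimates and (15) in (19), we find

$$\sin^2\tfrac\theta2-\frac2{2m+1}\le\sin^2\tfrac\theta2\,\sqrt{N/\nu}+o(1).$$

Since $m$ is arbitrary and $\theta\ge\theta_0$, this proves (A). ∎

**Proof of (B) when $\lim r<1$.** A coherent state suffices. Measure time in units of $1/R$. The ellipsoid and the direction $\mathbf v$ then converge, and the spontaneous emission rate in (1) tends to zero. In the limit problem, take the pulse (2) that maximizes $\mathbf M\cdot\mathbf v$ with an energy larger by the factor $1+\delta/2$. Its projection strictly exceeds $\lim r$, and still does after truncation to a long finite interval. Continuity of (1) in its parameters gives (B).

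**Proof of (B) when $r\to1$.** Now spontaneous emission must be canceled. We prescribe the *outgoing* light and run the evolution backward, which extends the time reversal argument of [6]. The outgoing light is squeezed, as in the suppression of decay found in [17].

First choose a Lipschitz profile $\vartheta(x)$, $0\le x\le1$, with $\vartheta(0)=\theta$ and $\vartheta(1)=0$. Put

$$I_1=\int_0^1\vartheta'^2dx,\qquad I_2=\int_0^1\sin^2\vartheta\,dx .$$

We require that $\sqrt{I_1I_2}$ be at most slightly above $1-\cos\theta$, and that $\int_0^1\cos\vartheta\,dx>0$. To achieve this, follow $\vartheta'=-(\sin\vartheta+\eta_0)$ down to zero, with $\eta_0>0$ small. The two integrals are then at most $1-\cos\theta+\pi\eta_0$ and $1-\cos\theta$. Append a long interval on which $\vartheta=0$, and rescale to $[0,1]$. Neither step changes $I_1I_2$. We fix the profile for the limiting angle. Along the sequence it is multiplied by a factor tending to one, which affects only the $o(1)$ terms below.

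On the Fock space of $[0,1]$ define

$$\xi=\int_0^1\left(f_1\,dA+f_2\,dA^\dagger\right),\qquad f_1=\cos^2\tfrac\vartheta2,\quad f_2=\sin^2\tfrac\vartheta2 .$$

We have $\|f_1\|^2-\|f_2\|^2=\int\cos\vartheta\,dx>0$. So there is a real symmetric operator $Q$ of finite rank with $Qf_1=f_2$ and $\|Q\|<1$, namely a multiple of a reflection in the span of $f_1,f_2$. The squeezed vacuum $\exp(-\frac12b^\dagger Qb^\dagger)|0\rangle$ has finite photon number and is annihilated by $\xi$. By approximation, for any $\eta>0$ there is a unit vector $\chi$ with $\|\xi\chi\|\le\eta$ that is a finite combination of coherent states with bounded amplitudes. We fix $\chi$.

Now rescale $[0,1]$ to $[0,T]$, where

$$T=\frac{I_1}{4(1+\delta/2)\nu},\qquad \alpha(s)=-\frac{\vartheta'(s/T)}{2T}.$$

Note that $T\to0$ and $RT\to0$. Let $D(\alpha)$ be the displacement operator and $V_0$ the propagator without flips. Put

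$$\Phi=|\theta\rangle\otimes D(\alpha)\chi,\qquad \Phi_s=V_0(s)^\dagger\Phi .$$

Let $\mathcal O(x)=\exp[\vartheta(x)(\sigma_+-\sigma_-)/2]$ and $\Lambda=\mathcal O^\dagger\sigma_-\mathcal O$. The displacement produces exactly the rotation $\mathcal O$. Thus (4) gives $\Phi_{Tx}=D(\alpha)\,\mathcal O(x)\,U(x)\,(|g\rangle\otimes\chi)$, with

$$dU=\left[\sqrt T(\Lambda\,dA^\dagger-\Lambda^\dagger dA)-\tfrac12T\Lambda^\dagger\Lambda\,dx\right]U,\qquad U(0)=1 .$$

On the fixed vector $|g\rangle\otimes\chi$, the $j$th term of the Picard series has norm $O(\sqrt T)^j/\sqrt{j!}$, by the standard estimate for iterated integrals [14]. The zeroth term gives, uniformly in $s\le T$,

$$v(s):=1-\langle\Phi_s|\sigma_z|\Phi_s\rangle^2=\sin^2\vartheta(s/T)+O(\sqrt T). \tag{20}$$

Write $\Phi_T=|g\rangle\psi_g+|e\rangle\psi_e$. Since $\langle e|\Lambda|g\rangle=-f_2$ and $\langle e|\Lambda^\dagger|g\rangle=f_1$, the first-order term gives

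$$\|\psi_e\|\le\sqrt T\,(\eta+o(1)). \tag{21}$$

Our pulse is

$$\psi=\psi_g\otimes|0\rangle+\psi_e\otimes|1\rangle,$$

where the second factor describes the earlier interval $[T,S]$, and $|1\rangle$ is one photon with amplitude proportional to $e^{-(s-T)/2}$. Because $V_0$ conserves $\hat N+n$,

$$N=\langle\Phi|\hat N+n|\Phi\rangle=\|\alpha\|^2+O(\|\alpha\|)=(1+\delta/2+o(1))\,\nu .$$

There are two sources of error. The first is the interval $[T,S]$. The single photon excites the atom at time $T$ with a real amplitude $\kappa$, obtained by integrating its wave function against $e^{-(s-T)/2}$ times the sign $(-1)^{\#\text{flips in }(T,s)}$. This sign has mean $e^{-R(s-T)}$, so $\mathbb E\kappa\to1/(1+R)$ as $S\to\infty$. For large $S$, therefore,

$$\mathbb E\|\Psi_T-\Phi_T\otimes|0\rangle\|^2=(2-2\,\mathbb E\kappa)\|\psi_e\|^2\le2R\|\psi_e\|^2. \tag{22}$$

The second is the interval $[0,T]$. Starting from $\Phi_T$, flips at times $s_1,\dots,s_k$ produce the final state

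$$\prod_jV_0(s_j)\sigma_zV_0(s_j)^\dagger\,\Phi .$$

The $j$th factor alone moves $\Phi$ by the trace distance $\sqrt{v(s_j)}$. By unitary invariance and the triangle inequality, the failure probability is at most $(\sum_j\sqrt{v(s_j)})^2\le k\sum_jv(s_j)$. By (20), its mean is at most

$$\frac R2\left(1+\frac{RT}2\right)\int_0^Tv\,ds=\frac{RT}2\,(I_2+o(1)). \tag{23}$$

The square roots of the two errors add, by Minkowski's inequality. From (21)–(23),

$$\varepsilon\le\frac{R}{8(1+\delta/2)\nu}\left(\sqrt{I_1I_2}+2\eta\sqrt{I_1}+o(1)\right)^2 .$$

On the other hand, (6) gives $(1-r)/2=R[(1-\cos\theta)^2+o(1)]/8\nu$. Choosing first $\eta_0$ and then $\eta$ small enough, we get $\varepsilon<(1-r)/2$ eventually. This proves (B) and completes the proof of the theorem. ∎

Finally, we compare (5) with what classical light can do. We restore $\Gamma$, let the pulse end at $t=0$, and put $w=1-M_z$. From (1),

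$$1-|\mathbf M(0)|^2=\int_{t\le0}e^{\Gamma t}\left(2R|\mathbf M_\perp|^2+\Gamma w^2\right)dt .$$

Define the convex function

$$G(w)=\int_0^w\sqrt{2R+\frac{\Gamma x}{2-x}}\;dx .$$

Since $G\le wG'$, the derivative of $e^{\Gamma t}G(w)$ is at most $e^{\Gamma t}G'|\boldsymbol\omega||\mathbf M_\perp|$. Since $|\mathbf M_\perp|^2\le w(2-w)$, we also have $G'^2|\mathbf M_\perp|^2\le2R|\mathbf M_\perp|^2+\Gamma w^2$. The Cauchy–Schwarz inequality now gives

$$E_{\rm cl}\ge\frac{G(1-M_z)^2}{2(1-|\mathbf M|^2)} . \tag{24}$$

The right side is convex in $\mathbf M$, so the bound also holds for mixtures of coherent states. It equals $E_0$ for $\Gamma=0$, and exceeds $E_0$ for every $\Gamma>0$.

Observe what this means for a $\pi$ pulse at fixed $R$ and $\Gamma$. By (5), the least mean photon number that inverts the atom with failure probability $\varepsilon$ is

$$N=(1+o(1))\,\frac{R}{2\Gamma\varepsilon},\qquad\varepsilon\to0 .$$

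By (24), classical light needs asymptotically at least $G(2)^2/8R$ times as many photons. This factor always exceeds one, equals $4$ when $\Gamma=2R$, and is at least $\pi^2\Gamma/8R$. The quantum advantage is therefore unbounded as $R/\Gamma\to0$. In the opposite regime, with a fixed target and $\Gamma/R\to0$, (5) gives $E_Q/E_0\to1$, so no state of light improves on the pulses of [1] by a constant factor.

The lower bound also survives additional decay channels left in the vacuum. If the total decay rate is $\Gamma_{\rm tot}$, the atom couples to one combination of channels, which carries $\Gamma N/\Gamma_{\rm tot}$ photons. Hence $2\Gamma N\ge(1-\delta)E_0-B\Gamma_{\rm tot}$.

To conclude, we found the minimum energy needed to steer a dephasing atom, over all quantum states of an open-loop pulse that occupies its whole emission channel. For targets with excited population bounded away from zero, it agrees to leading order in the photon number with the classical minimum for purely transverse relaxation. We have not determined the size of the correction, nor whether $E_Q\ge E_0$ holds exactly at every photon number.
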